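\documentclass[journal,12pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathtools,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks
\title{\Large A Plant-Independent Basis for Safe and Nearly Optimal Model-Based Reinforcement Learning in Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Safe model-based reinforcement learning methods approximate the value function in a basis that must be fixed before the plant is known. Their guarantees hold only if the basis is adequate for the plant, and in practice it is found by trial and error. This paper shows that for linear systems, an adequate basis can be specified in advance. The setting is a stabilizable continuous-time linear plant with $n$ states, a bounded convex safe set, and a convex cost comparable to a quadratic. The Legendre transform of the critic is parameterized as a root of a polynomial, and the critic generates the barrier transformation. A degree that is polynomial in $n$, $1/\varepsilon$, and two shape constants of the safe set and the cost is shown to suffice for every such plant, however stiff, lightly damped, or weakly actuated. For every cost budget $\bar J$, some weights yield an actor that is safe, exponentially stabilizing, and within $\varepsilon\bar J$ of the constrained optimum, on $1-\varepsilon$ times the set of states that can be safely regulated within the budget. Given the model, weight selection is a convex problem, although its size is exponential in $n$. A barrier version of the actor remains safe under bounded matched unmodeled dynamics. In contrast, no plant-independent degree exists for polynomial critics in logarithmic barrier coordinates, or for the developed critic if the unactuated dynamics may be quadratic.
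\end{abstract}

\section{Introduction}

A controller that learns on a safety-critical system has to satisfy state constraints, approach optimal performance, and cope with unknown parameters. Approximate dynamic programming addresses these requirements using a parametric estimate of the value function, called the critic, and a feedback law computed from its gradient, called the actor. In model-based reinforcement learning (MBRL), the critic is trained by evaluating the Bellman error (BE) on an identified model, at points that the system need not visit (see, e.g., \cite{KWD}).

State constraints have been incorporated in this framework through a barrier transformation (BT) that maps a box onto the whole space \cite{Yang,Greene}, through safeguarding controllers \cite{Cohen}, and recently through barrier states \cite{Satharasi}. This paper is motivated by \cite{Mahmud}, where a logarithmic BT is combined with parameter estimation to obtain local ultimate boundedness. The basis and the initial weights in \cite{Mahmud} are selected by trial and error. Systematic basis selection, an adaptive BT for sets other than boxes, and safety under unmodeled dynamics are listed there as open problems.

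Basis selection is difficult because of the order in which decisions are made. Universal approximation shows that for every plant with a smooth value function, there is a good basis. A designer who does not know the plant needs one basis that is good for every plant. Accurate approximation of the value function is not enough, because the gradient error enters the BE multiplied by the drift. If the plant has both fast and slow modes, an arbitrarily small approximation error can destroy invariance.

Galerkin approximation \cite{Beard}, polynomial Bellman inequalities \cite{Jiang}, and occupation measures \cite{Lasserre} provide systematic approximations for a given plant. The available convergence rates have constants that depend on the plant (see, e.g., \cite{Korda}). The difficulty is already present for linear systems. Invariant polytopes \cite{Blanchini} of an oscillator need more and more facets as the damping vanishes. Invariant ellipsoids can be conservative by a factor approaching $2n-1$ for stiff systems, as shown by an example of Feron recalled in \cite{Abate}. Polynomial Lyapunov functions \cite{Abate} and polynomial support functions \cite{Legat} reduce the conservatism in numerical examples, but those works do not bound the required degree. For switched linear systems, no uniform degree bound exists, even in the plane \cite{Mason}.

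The primary contribution of this paper is Theorem \ref{thm:main}. For stabilizable linear plants with a bounded convex safe set and a convex cost comparable to a quadratic, it gives an explicit finite basis that does not depend on the plant. For every such plant, the basis represents a critic that satisfies the Bellman inequality exactly, and whose actor is safe and nearly optimal on nearly all of the states that are feasible within a given cost. No bound on the parameters is needed, and the value function need not be smooth. To the author's knowledge, no earlier result provides a basis with these properties.

The second contribution is that the weights that certify safety form a convex set (Theorem \ref{thm:convex}), so that weight selection has no spurious local minima. The third is a pair of counterexamples (Theorem \ref{thm:neg}). They show that a polynomial basis in the logarithmic coordinates of \cite{Mahmud} has no such guarantee, and that the guarantee does not extend to quadratic unactuated dynamics.

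Several ingredients are adapted from earlier work. Conjugate duality for convex Hamilton--Jacobi equations is studied in \cite{Goebel}, and roots of polynomials are used as support functions of controlled invariant sets in \cite{Legat}. Approximation of a maximum by an average of high powers follows \cite{Barvinok}. Averaging over trajectories is standard for occupation measures \cite{Lasserre} and in learning predictive control \cite{Rosolia}. The new step is to combine a bounded number of such averages, each tied to one time scale, so that their errors are dominated by the dissipation of the plant, however far apart the time scales are.

The problem is formulated in Section \ref{sec:problem}, and the BT is developed in Section \ref{sec:BT}. Section \ref{sec:scales} analyzes the time scales of the plant. Section \ref{sec:MBRL} contains the main results, and Section \ref{sec:stab} states their closed-loop consequences. The counterexamples are in Section \ref{sec:ex}, and limitations are discussed in Section \ref{sec:concl}.

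\section{Problem Formulation}\label{sec:problem}
\subsection{Control objective}
Consider the system
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad x\in\R^n,\quad u\in\R^{n_u},
\end{equation}
where $A$ and $B$ may depend in any way on unknown constant parameters $\theta$. The objective is to drive the state to the origin, keep it in a safe set $\X$, and minimize
\begin{equation}
J(x^0,u)\coloneqq\int_0^\infty r(x(t),u(t))\,dt,\qquad r(x,u)\coloneqq P(x)+u^\top Ru,
\end{equation}
where $x(0)=x^0$ and $R\succ0$. In the following, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, $\|s\|_\Delta^2\coloneqq s^\top\Delta s$, and $\mathbb B$ is the closed unit ball. Gradients are column vectors.

\begin{assumption}\label{as:plant}
The pair $(A,B)$ is stabilizable.
\end{assumption}
\begin{assumption}\label{as:set}
The set $\X$ is bounded, open, and convex, $0\in\X$, and $-\X\subseteq\varrho\X$ for some $\varrho\ge1$.
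\end{assumption}
\begin{assumption}\label{as:cost}
The penalty $P:\X\to\R$ is convex. There exist $Q\succ0$ and $\kappa\ge1$ such that $P(x)\ge x^\top Qx$ on $\X$ and $P(x)\le\kappa x^\top Qx$ on $\frac12\X$.
\end{assumption}

The constants $\varrho$ and $\kappa$ are known to the designer. For a symmetric safe set and a positive definite quadratic penalty, both equal one.

A trajectory of \eqref{eq:plant} on $[0,\infty)$ is called \emph{safe} if $x(t)\in\X$ for all $t$. Let $V^*(x^0)$ be the infimum of the cost over safe trajectories from $x^0$. Since the safe trajectories form a convex set, $V^*$ is convex. For a cost budget $\bar J>0$, let
\begin{equation}
\K\coloneqq\{x\in\X\mid V^*(x)<\bar J\}.
\end{equation}
The goal is a basis, chosen without knowledge of $(A,B)$, that yields a safe and nearly optimal controller on nearly all of $\K$.

\begin{remark}\label{rem:log}
The penalties used in the simulations of \cite{Mahmud} satisfy Assumption \ref{as:cost}. There, $\X$ is a product of intervals $(-a,c)$ with $\varrho\le e$, and $P$ is a positive combination of the squares of the functions
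\begin{equation}\label{eq:log}
\ell(y)\coloneqq\log\frac{c(a+y)}{a(c-y)},
\end{equation}
one for each coordinate. The ratio $\ell''/\ell'^2=(2y+a-c)/(a+c)$ lies in $(-1,1)$. The product $\ell\ell''$ is negative only between $0$ and the midpoint of the interval, where $|\ell|\le\log\varrho\le1$. Hence $(\ell^2)''=2\ell'^2+2\ell\ell''\ge0$. Since $\ell'\ge4/(a+c)$ everywhere and $\ell'\le2/a+2/c$ on $(-a/2,c/2)$, one can take $\kappa=7$.
\end{remark}

\section{Barrier Transformation}\label{sec:BT}
\subsection{Design}
Given an integer $d\ge1$, let $\sigma:\R^n\to\R^L$ be the vector of all monomials of degree at most $2d+2$, so that $L=\binom{n+2d+2}{n}$. For $W\in\R^L$, define
\begin{equation}
\Psi_W(s)\coloneqq\big(W^\top\sigma(s)\big)^{1/d}.
\end{equation}
The vector $W$ is called \emph{regular} if $W^\top\sigma>0$ on $\R^n$, $\nabla\Psi_W(0)=0$, and $\nabla^2\Psi_W$ is uniformly positive definite on $\R^n$. In that case,
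\begin{equation}\label{eq:coord}
x=\nabla\Psi_W(s)
\end{equation}
is an analytic change of coordinates on $\R^n$. The critic and the actor are defined as
\begin{equation}\label{eq:critic}
\hat V(x,W)\coloneqq\max_{s\in\R^n}\big(s^\top x-\Psi_W(s)\big)+\Psi_W(0),\qquad
\hat u(x,W)\coloneqq-\tfrac12R^{-1}B^\top\nabla_x\hat V(x,W).
\end{equation}
The maximum is attained at the $s$ given by \eqref{eq:coord}, and $\nabla_x\hat V=s$. The critic is analytic, has a positive definite Hessian, and attains its minimum value of zero at the origin. In the coordinates $s$, the BE has the explicit form
\begin{equation}\label{eq:BE}
\delta(s,W)\coloneqq\min_u\big(s^\top(Ax+Bu)+r(x,u)\big)=s^\top Ax+P(x)-\tfrac14s^\top BR^{-1}B^\top s,
\end{equation}
where $x=\nabla\Psi_W(s)$. The minimum is attained by the actor.

\begin{definition}\label{def:adm}
Let $\psi_0>\bar J$, and let $\mathcal E$ be a closed ellipsoid centered at the origin, called the extrapolation region. A regular $W$ with $\Psi_W(0)=\psi_0$ is \emph{admissible} if
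\begin{align}
&\nabla\Psi_W(s)\in\X\ \text{ and }\ \delta(s,W)\le0,&&\forall s\in\mathcal E,\label{eq:C1}\\
&s^\top\nabla\Psi_W(s)-\Psi_W(s)+\psi_0>\bar J,&&\forall s\in\partial\mathcal E.\label{eq:C2}
\end{align}
\end{definition}

The left-hand side of \eqref{eq:C2} is the value of the critic. The certified region and the BT are
\begin{equation}
\Omega_W\coloneqq\{x\mid\hat V(x,W)<\bar J\},\qquad b_W(x)\coloneqq\frac{\nabla_x\hat V(x,W)}{1-\hat V(x,W)/\bar J}.
\end{equation}
Unlike \eqref{eq:log}, this BT is learned together with the critic.

\subsection{Analysis}
To study robustness, consider also the nonlinear system
\begin{equation}\label{eq:matched}
\dot x=Ax+B\big(g(x)u+\varphi(x,t)\big),
\end{equation}
where $g(x)$ is known and invertible, and $\varphi$ is unknown, continuous, and bounded on $\X\times\R_{\ge0}$. Both simulation examples of \cite{Mahmud}, including the two-link manipulator, have this form.

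\begin{lemma}\label{lem:BT}
Let $W$ be admissible. Then $\overline{\Omega_W}\subset\X$, the map $b_W$ is a diffeomorphism from $\Omega_W$ onto $\R^n$, and the following hold for every $x^0\in\Omega_W$.
\begin{enumerate}
\item[(i)] The solution of \eqref{eq:plant} under $u=\hat u(x,W)$ is complete, remains in $\Omega_W$, converges exponentially to the origin, and has cost at most $\hat V(x^0,W)$.
\item[(ii)] For every $k\ge1$, each maximal solution of \eqref{eq:matched} under $u=-\frac k2g(x)^{-1}R^{-1}B^\top b_W(x)$ is complete and remains in a compact subset of $\Omega_W$. If $\varphi^\top R\varphi\le\frac k2x^\top Qx$, then it converges exponentially to the origin.
\end{enumerate}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

It remains to find admissible weights for which the critic is close to $V^*$. The following section develops the required estimates.

\section{Time-Scale Decomposition}\label{sec:scales}
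In this section, $\bar J=1$. The following lemma provides coordinates in which the dissipation of the plant bounds the other relevant quantities, with constants that do not depend on the plant.

\begin{lemma}\label{lem:normal}
Under Assumptions \ref{as:plant}--\ref{as:cost}, there are linear state coordinates in which the matrices
\[
M\coloneqq A+Q,\qquad\Gamma\coloneqq\begin{bmatrix}Q^{1/2}\\-R^{-1/2}B^\top\end{bmatrix},\qquad\Delta\coloneqq\Gamma^\top\Gamma-M-M^\top
\]
satisfy $\Delta\succ0$ and, with $G\coloneqq\Delta^{-1}$,
\begin{gather}
\K\subseteq4n\mathbb B,\qquad\mathbb B\subseteq2n\varrho\X,\label{eq:round}\\
\Gamma^\top\Gamma\preceq2n\Delta,\qquad\|GM+M^\top G\|\le2n.\label{eq:normal}
\end{gather}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

The proof uses an analytic center of a Riccati inequality (cf.\ \cite{Genin}) and the Gramian argument that compares peak and energy gains (cf.\ \cite{BoydDoyle}).

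The eigenvalues of $G$ can be interpreted as lifetimes of the states. For $T>0$, define
\begin{equation}
\Pi_T\coloneqq(I+G/T)^{-1},
\end{equation}
which increases continuously from $0$ to $I$ as $T$ goes from $0$ to $\infty$. The form $s^\top\Pi_Ts$ measures the part of $s$ with lifetime shorter than $T$. The following lemma shows that if this part is small, then $s^\top x(t)$ is frequently near its initial value on the time scale $T$, even in the presence of arbitrarily fast oscillations.

\begin{lemma}\label{lem:scales}
In the coordinates of Lemma \ref{lem:normal}, let $A_c\coloneqq A-BR^{-1}B^\top$ and $T>0$.
\begin{enumerate}
\item[(i)] For all $s\in\R^n$,
\begin{gather*}
s^\top A_cs\le-\tfrac12\|s\|_\Delta^2,\qquad s^\top A_c\Pi_Ts\le4n\|s\|_\Delta^2,\\
s^\top\Pi_Ts\le T\|s\|_\Delta^2,\qquad\|\Gamma\Pi_Ts\|^2\le2n\|s\|_\Delta^2.
\end{gather*}
\item[(ii)] Let $x(\cdot)$ be a safe trajectory with cost less than one, let $\eta\in(0,1)$, and let $t$ be exponentially distributed with mean $T$. With probability at least $\big(\eta/(33n)\big)^{n+4}$,
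\[
\big|s^\top(x(t)-x(0))\big|\le8n\sqrt{s^\top\Pi_Ts}+\eta\|s\|,\qquad\forall s\in\R^n.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\section{Model-Based Reinforcement Learning}\label{sec:MBRL}
\subsection{Value function approximation}

\begin{theorem}\label{thm:main}
Given $n$, $\varrho$, $\kappa$, and $\varepsilon\in(0,1)$, let
\begin{equation}\label{eq:degree}
\Lambda\coloneqq2\cdot10^5\,\kappa\varrho^2(n/\varepsilon)^4,
\end{equation}
and let $d\ge\Lambda^8$ be an integer. For every plant, safe set, and cost that satisfy Assumptions \ref{as:plant}--\ref{as:cost}, and every $\bar J>0$, there exist an ellipsoid $\mathcal E$ and a vector $W\in\R^L$, admissible for $\mathcal E$ and $\psi_0=(1-\varepsilon^2/2)\Lambda\bar J$, such that
\begin{equation}\label{eq:accuracy}
\hat V(x,W)\le V^*(x)+\varepsilon\bar J,\qquad\forall x\in(1-\varepsilon)\K.
\end{equation}
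\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The weights depend on the plant, but the basis does not. The basis is also independent of the number of inputs, of $Q$ and $R$, and of the budget. The ellipsoid $\mathcal E$ is a ball of known radius in the coordinates of Lemma \ref{lem:normal}, and these coordinates are obtained from the model by maximizing a concave function of one $n\times n$ matrix.

The polynomial in the proof is built from terms of the form
\[
(s^\top\Pi_Ts)\;\E\Big[\big(\Lambda+s^\top x(t)-c(t)+\alpha\|s\|^2\big)^d\Big],
\]
where $x(\cdot)$ is drawn from a finite set of safe trajectories, $c(\cdot)$ is its cost-to-go, and $t$ is exponential with mean $T$. The average alone violates the Bellman inequality at the rate $1/T$. The factor $s^\top\Pi_Ts$ turns the violation into a multiple of $\|s\|_\Delta^2$, which is absorbed by the dissipation of the term $\alpha\|s\|^2$. Where that factor is small, a term with a slower time scale dominates. Only $O(n\log\Lambda)$ time scales are needed.

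\subsection{Bellman error extrapolation}
Conditions \eqref{eq:C1} and \eqref{eq:C2} involve only the model, evaluated on the extrapolation region. The following theorem shows that they can be imposed without a good initial guess of the weights.

\begin{theorem}\label{thm:convex}
Under Assumptions \ref{as:set} and \ref{as:cost}, for fixed $d$, $\mathcal E$, and $\psi_0>\bar J$, the set $\mathcal W$ of admissible weights is convex. For every $x$, the function $W\mapsto\hat V(x,W)$ is convex on $\mathcal W$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Minimization of $\hat V(x^0,W)$ over $\mathcal W$, or of its average over a set of initial states, is therefore a convex program. By Lemma \ref{lem:BT}, every feasible point of the program gives a controller that is safe on its certified region.

\section{Stability Analysis}\label{sec:stab}
\begin{corollary}\label{cor:main}
Under the hypotheses of Theorem \ref{thm:main}, the weights given by that theorem satisfy
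\[
(1-\varepsilon)\K\subseteq\Omega_W\subseteq\K.
\]
For every $x^0\in(1-\varepsilon)\K$, the actor in \eqref{eq:critic} keeps the state of \eqref{eq:plant} in $\X$, drives it exponentially to the origin, and achieves
\[
V^*(x^0)\le J(x^0,\hat u)\le\hat V(x^0,W)\le V^*(x^0)+\varepsilon\bar J.
\]
From the same initial states, the controller in Lemma \ref{lem:BT}(ii) keeps the state of \eqref{eq:matched} in $\X$.
\end{corollary}
\begin{proof}
By convexity, $V^*<(1-\varepsilon)\bar J$ on $(1-\varepsilon)\K$, so \eqref{eq:accuracy} gives the first inclusion. The remaining claims follow from Lemma \ref{lem:BT} and \eqref{eq:accuracy}.
\end{proof}

\begin{remark}
The convex function $V^*$ is bounded on every compact subset of the interior of the feasible set $\{V^*<\infty\}$. Since $d$ does not depend on $\bar J$, the same basis certifies $1-\varepsilon$ times any such subset.
\end{remark}

\begin{remark}
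The weights are computed from an identified model. If $B$ is known and $A$ is linear in $\theta$, the filters of \cite{Mahmud} determine $\theta$ in finite time under the finite excitation and fallback controller assumptions made there. Safety before identification is not addressed in this paper.
\end{remark}

\section{Examples}\label{sec:ex}
Let $\X=(-1,1)^3$ and $\theta>0$. Consider the linear plant
\begin{equation}\label{eq:ex1}
\dot x_1=-x_2-\theta x_1,\qquad\dot x_2=x_1-\theta x_2,\qquad\dot x_3=u,
\end{equation}
and the quadratic plant
\begin{equation}\label{eq:ex2}
\dot x_1=-(1+x_1)(x_2+\theta x_1),\qquad\dot x_2=(1+x_2)(x_1-\theta x_2),\qquad\dot x_3=u.
\end{equation}
Let $H\coloneqq\frac12(x_1^2+x_2^2)$ for \eqref{eq:ex1} and $H\coloneqq\sum_{i=1}^2(x_i-\log(1+x_i))$ for \eqref{eq:ex2}. In both cases $\dot H=-\theta(x_1^2+x_2^2)$, so $u=-x_3$ safely regulates the ball $\frac14\mathbb B$ for every $\theta>0$.

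A set is called \emph{controlled invariant} if, from each of its points, some input keeps the state in the set for all $t\ge0$. Every region certified by a critic has this property.

\begin{theorem}\label{thm:neg}
Fix an integer $D$ and a radius $r_0>0$. For all sufficiently small $\theta>0$, none of the following sets is controlled invariant and contains $r_0\mathbb B$.
\begin{enumerate}
\item[(i)] For \eqref{eq:ex1}: a connected component of $\{x\in\X\mid\chi(\ell(x_1),\ell(x_2),\ell(x_3))<0\}$, where $\ell(y)=\log\frac{1+y}{1-y}$ and $\chi$ is a polynomial of degree at most $D$.
\item[(ii)] For \eqref{eq:ex2}: a set $\Omega_W\subseteq\X$, where $W$ is regular, $d\le D$, and $\bar J$ is arbitrary.
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Thus, with the logarithmic BT and a polynomial basis of any fixed degree, the largest certifiable ball for \eqref{eq:ex1} shrinks to a point as the damping vanishes. Corollary \ref{cor:main} applies to the same plants with a degree that is independent of $\theta$.

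\section{Conclusion}\label{sec:concl}
For stabilizable linear plants, with safe sets and costs that satisfy Assumptions \ref{as:set} and \ref{as:cost}, the basis for safe MBRL can be chosen before the plant is known. When the BT is generated by the critic, one polynomial basis yields safety, exponential convergence, and near optimality, and weight selection is convex. Safety extends to matched nonlinearities. Near optimality is established only for the linear plant.

The bound on the degree has not been optimized and is far too large to serve as a design rule. The number of weights is at most $(2d+3)^n$, and the convex program has infinitely many constraints, so no claim of computational efficiency is made. Since Lemma \ref{lem:BT} and Theorem \ref{thm:convex} hold for every $d$, small degrees can be used whenever admissible weights are found. The smallest sufficient degree, and update laws that preserve admissibility while the parameters are being estimated, remain open.

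\appendix

\begin{proof}[\textbf{Proof of Lemma \ref{lem:BT}}]
The set $\overline{\Omega_W}=\{\hat V\le\bar J\}$ is convex and contains the origin. Its image under $\nabla_x\hat V$ is therefore connected and contains the origin. By \eqref{eq:C2}, the image avoids $\partial\mathcal E$, so it lies in $\mathcal E$. By \eqref{eq:C1}, $\overline{\Omega_W}\subset\X$ and the BE is nonpositive on $\overline{\Omega_W}$.

The map $b_W$ is the gradient of $-\bar J\log(1-\hat V/\bar J)$. This function has a positive definite Hessian and tends to infinity at the boundary of the bounded convex set $\Omega_W$. Hence its gradient is a diffeomorphism onto $\R^n$.

Under the actor, \eqref{eq:BE} gives $\frac{d}{dt}\hat V\le-r(x,\hat u)\le-x^\top Qx$. On the compact set $\overline{\Omega_W}$, the critic is bounded above and below by positive multiples of $\|x\|^2$. Claim (i) follows.

For (ii), let $y\coloneqq R^{-1/2}B^\top\nabla_x\hat V$ and $k'\coloneqq k/(1-\hat V/\bar J)\ge1$. By \eqref{eq:BE} and Young's inequality,
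\[
\frac{d}{dt}\hat V\le-P(x)+\Big(\frac14-\frac{k'}2\Big)\|y\|^2+y^\top R^{1/2}\varphi\le-x^\top Qx+\frac{1-\hat V/\bar J}{k}\,\varphi^\top R\varphi.
\]
The right-hand side is negative when $\hat V$ is close to $\bar J$. Under the additional bound on $\varphi$, it is at most $-\frac12x^\top Qx$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:normal}}]
By John's theorem \cite{John}, every symmetric convex body $\mathcal C\subset\R^n$ satisfies $\mathcal C\subseteq\mathbb B\subseteq\sqrt n\,\mathcal C$ in suitable linear coordinates. Applied to the closed convex hull of $\X\cup-\X$, it gives initial coordinates in which $\X\subseteq\mathbb B\subseteq\sqrt n\varrho\overline\X$. For symmetric $S$, let
\[
\Delta(S)\coloneqq BR^{-1}B^\top-AS-SA^\top-SQS.
\]
The open set $\{S\succ0\mid\Delta(S)\succ0\}$ is bounded, since $Q\succ0$. It is nonempty: if $S^{-1}$ is the stabilizing solution of the algebraic Riccati equation with weights $2Q$ and $R$, then $\Delta(S)=SQS$. Therefore,
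\[
\log\det\Delta(S)+\log\det S-\tr S
\]
attains its maximum on this set at some $S$. For now, write $\Delta\coloneqq\Delta(S)$, $G\coloneqq\Delta^{-1}$, $M\coloneqq A+SQ$, and
\[
\Gamma\coloneqq\begin{bmatrix}Q^{1/2}S\\-R^{-1/2}B^\top\end{bmatrix},\qquad z\coloneqq\begin{bmatrix}Q^{1/2}x\\R^{1/2}u\end{bmatrix}.
\]
Direct substitution and first-order optimality give, respectively,
\begin{gather}
\dot x=Mx-\Gamma^\top z,\qquad MS+SM^\top=\Gamma^\top\Gamma-\Delta,\label{eq:ident}\\
GM+M^\top G=S^{-1}-I.\label{eq:kkt}
\end{gather}
Multiplying \eqref{eq:kkt} by $S$, taking the trace, and using \eqref{eq:ident} yields
\begin{equation}\label{eq:trace}
\tr S+\tr(\Gamma G\Gamma^\top)=2n.
\end{equation}
In particular, $S\preceq2nI$ and $\Gamma^\top\Gamma\preceq2n\Delta$.

Let $F\coloneqq M+\Delta$. By \eqref{eq:kkt}, $GF+F^\top G=S^{-1}+I$ and $F\Delta+\Delta F^\top=\Delta(S^{-1}+I)\Delta$. Hence $-F$ is Hurwitz, and
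\begin{equation}\label{eq:gram}
\int_0^\infty e^{-F^\top t}S^{-1}e^{-Ft}dt\preceq G,\qquad\int_0^\infty e^{-Ft}\Delta^2e^{-F^\top t}dt\preceq\Delta.
\end{equation}
Replacing $t$ by $2t$ and using the Cauchy--Schwarz inequality and \eqref{eq:gram},
\[
\int_0^\infty\|S^{-1/2}e^{-Ft}\Delta\|\,dt\le2\int_0^\infty\|S^{-1/2}e^{-Ft}\Delta^{1/2}\|_F\,\|G^{1/2}e^{-Ft}\Delta\|_F\,dt\le2n.
\]
By \eqref{eq:trace} and \eqref{eq:gram}, also $\int_0^\infty\|S^{-1/2}e^{-Ft}\Gamma^\top\|_F^2\,dt\le2n$.

Each point of $\K$ is the initial state of a trajectory with $\|x(t)\|\le1$ and $\int_0^\infty\|z\|^2dt\le1$. Since $\dot x=Fx-\Delta x-\Gamma^\top z$ and $x$ is bounded,
\[
x(0)=\int_0^\infty e^{-Ft}\big(\Delta x(t)+\Gamma^\top z(t)\big)dt,
\]
and so $\|S^{-1/2}x(0)\|\le2n+\sqrt{2n}\le4n$. Moreover,
\[
S^{1/2}\mathbb B\subseteq\sqrt{2n}\,\mathbb B\subseteq\sqrt2\,n\varrho\overline\X\subseteq2n\varrho\X.
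\]
Thus \eqref{eq:round} holds in the coordinates $S^{-1/2}x$. In these coordinates, the matrices $M$, $\Delta$, and $\Gamma^\top\Gamma$ in the statement of the lemma equal $S^{-1/2}MS^{1/2}$, $S^{-1/2}\Delta S^{-1/2}$, and $S^{-1/2}\Gamma^\top\Gamma S^{-1/2}$. The inequality $\Gamma^\top\Gamma\preceq2n\Delta$ is preserved, and the right-hand side of \eqref{eq:kkt} becomes $I-S$, whose norm is at most $2n$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:scales}}]
The matrix $\Pi\coloneqq\Pi_T$ commutes with $\Delta$, and it satisfies $0\prec\Pi\prec I$ and $\Pi/T=(TI+G)^{-1}\preceq\Delta$.

(i) Since $A_c=M-\Gamma^\top\Gamma$, one has $A_c+A_c^\top=-\Delta-\Gamma^\top\Gamma$, which gives the first inequality. Let $y\coloneqq\Pi s$. Then $\|y\|_\Delta\le\|s\|_\Delta$ and $\|y\|^2\le s^\top\Pi s\le T\|s\|_\Delta^2$. Together with \eqref{eq:normal}, these give the last two inequalities. Since $s=y+Gy/T$,
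\[
s^\top A_cy=y^\top My+\frac1Ty^\top GMy-(\Gamma s)^\top\Gamma y\le n\|y\|_\Delta^2+\frac nT\|y\|^2+2n\|s\|_\Delta^2\le4n\|s\|_\Delta^2.
\]

(ii) Every time shift of the trajectory has cost less than one, so $\|x(t)\|\le4n$ for all $t$ by \eqref{eq:round}. Let $\xi$ be the difference of two time shifts. As in \eqref{eq:ident}, $\dot\xi=M\xi-\Gamma^\top z$, where now $\|\xi\|\le8n$ and $\int_0^\infty\|z\|^2dt\le4$.

Let $y\coloneqq\Pi\xi$, $w\coloneqq\xi-y=Gy/T$, and $v\coloneqq\xi^\top(I-\Pi)\xi$. Then $\|w\|_\Delta^2=w^\top y/T\le\|\xi\|^2/(4T)$. Using $M+M^\top\succeq-\Delta$ and \eqref{eq:normal},
\[
\dot v=2w^\top Mw+\frac2Ty^\top GMy-2(\Gamma w)^\top z\ge-\frac{3n}T\|\xi\|^2-\sqrt{\frac{2n}T}\,\|\xi\|\,\|z\|.
\]
Let $\tau\coloneqq10^{-4}n^{-3}\eta^4T$. For $t_0\in[0,\tau]$, integration gives
\begin{equation}\label{eq:back}
v(0)\le v(t_0)+192n^3\frac\tau T+16\sqrt{\frac{2n^3\tau}T}\le\|\xi(t_0)\|^2+\frac{\eta^2}4.
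\end{equation}

The ball $4n\mathbb B$ can be covered by at most $(33n/\eta)^n$ closed balls of radius $\eta/4$. For one of them, the closed set $\mathcal I$ of times in $[0,\tau]$ at which $x$ lies in that ball has measure at least $\tau(\eta/(33n))^n$. Let $t_0\coloneqq\min\mathcal I$. For $t\in\mathcal I-t_0$, the difference $\xi(\cdot)\coloneqq x(\cdot+t)-x(\cdot)$ satisfies $\|\xi(t_0)\|\le\eta/2$, so $v(0)\le\eta^2$ by \eqref{eq:back}. Therefore,
\[
|s^\top\xi(0)|\le\|\Pi s\|\,\|\xi(0)\|+\|s\|\,\|(I-\Pi)\xi(0)\|\le8n\sqrt{s^\top\Pi s}+\eta\|s\|.
\]
The set $\mathcal I-t_0\subseteq[0,T]$ has probability at least $e^{-1}(\tau/T)(\eta/(33n))^n\ge(\eta/(33n))^{n+4}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Dividing the cost by $\bar J$ corresponds to replacing $\Psi_W(s)$ by $\Psi_W(\bar Js)/\bar J$. A linear change of state coordinates corresponds to a linear change of $s$. Both operations preserve $\varrho$, $\kappa$, and the span of $\sigma$. Hence it suffices to take $\bar J=1$ and to work in the coordinates of Lemma \ref{lem:normal}. Define
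\[
\varepsilon_1\coloneqq\frac{\varepsilon^2}4,\quad\lambda\coloneqq1-2\varepsilon_1,\quad\alpha\coloneqq\frac{5n^2}\Lambda=\frac1\kappa\Big(\frac{\varepsilon_1}{50n\varrho}\Big)^2,\quad\eta\coloneqq\Lambda^{-2},\quad\mu\coloneqq\Lambda^{-5},
\]
and $\mathcal E\coloneqq\{s\mid\|s\|^2\le16/\alpha\}$. Since $\Lambda\ge2\cdot10^5(n/\varepsilon)^4$ and $d\ge\Lambda^8$,
\begin{equation}\label{eq:const}
\begin{gathered}
14n\sqrt\mu\le\eta,\qquad(1-\eta)^d\le e^{-\Lambda^6}\le\min\Big\{\mu,\Big(\frac\eta{33n}\Big)^{2n+5}\Big\},\\
\frac{8\Lambda}{d\mu}\le\frac\alpha{10n},\qquad(1+\varepsilon_1)^d\ge d\varepsilon_1\ge\frac{17}\alpha.
\end{gathered}
\end{equation}
Throughout, $\nu\coloneqq1+\|s\|^2$.

\emph{Step 1: Construction.}
Choose $T_1$ with $\Pi_{T_1}\preceq\mu I$ and a final scale $T_m$ with $\Pi_{T_m}\succeq\frac12I$. The function $T\mapsto\det(\Pi_T+\mu I)$ is continuous and increasing, with values in $[\mu^n,2^n]$. Hence the scales $T_1<\dots<T_m$ can be chosen so that it at most doubles from each scale to the next, with
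\[
m+1\le3+n\log_2(2/\mu)\le6n\log_2\Lambda.
\]
If $X\succeq Y\succ0$ and $\det X\le2\det Y$, then $X\preceq2Y$. The forms $q_j(s)\coloneqq s^\top\Pi_{T_j}s$ therefore satisfy
\begin{equation}\label{eq:ladder}
q_1<\mu\nu,\qquad q_j\le q_{j+1}\le2q_j+\mu\nu\quad(j<m),\qquad q_m\ge\tfrac12\|s\|^2.
\end{equation}
The bound on $m$ also gives
\begin{equation}\label{eq:beta}
\beta\coloneqq5\eta(m+1)\le\frac{\varepsilon}{4\Lambda}.
\end{equation}

Let $\mathcal T$ be the set of safe trajectories with cost less than one. For such a trajectory, let $c(t)\coloneqq\int_t^\infty r(x,u)\,d\tau$. The set $\mathcal T$ contains the zero trajectory and is closed under forward time shifts. The pairs $(x(0),c(0))$ lie in a ball of radius $5n$ in $\R^{n+1}$. Choose $\mathcal T_0\subset\mathcal T$ whose pairs form a maximal $\eta$-separated subset of these pairs, so that $|\mathcal T_0|\le(33n/\eta)^{n+1}$.

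For a trajectory in $\mathcal T$ and a time $t$, let
\[
\phi(s)\coloneqq\Lambda+s^\top x(t)-c(t)+\alpha\|s\|^2.
\]
Since $\Lambda>1+4n^2/\alpha$ and $\|x(t)\|\le4n$, completing the square gives
\begin{equation}\label{eq:phi}
\phi>0,\qquad\|\nabla\phi\|^2\le4\alpha\phi.
\end{equation}
For $j\le m$, let $\E_j$ denote expectation when the trajectory is uniform on $\mathcal T_0$ and $t$ is independent and exponential with mean $T_j$. Let $\E_{m+1}$ denote evaluation at the zero trajectory, and let $q_{m+1}\coloneqq1$. Define
\[
\pi_j\coloneqq\E_j[\phi^d],\qquad w_j\coloneqq(1-5\eta)^{d(m+1-j)},\qquad p\coloneqq\sum_{j=1}^{m+1}w_jq_j\pi_j,\qquad\Psi\coloneqq p^{1/d}.
\]
Then $p$ is a positive polynomial of degree at most $2d+2$, $\Psi(0)=\Lambda$, and $\nabla\Psi(0)=0$. Let $W$ be the coefficient vector of $\lambda^dp$. Then $\Psi_W=\lambda\Psi$ and $\Psi_W(0)=\psi_0$.

\emph{Step 2: A dominant time scale.}
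Let
\[
h(s)\coloneqq\sup_{\mathcal T}\big(s^\top x(0)-c(0)\big),\qquad\bar\phi(s)\coloneqq\Lambda+h(s)+\alpha\|s\|^2.
\]
Then $0\le h\le4n\|s\|$ and $\sqrt\nu\le\bar\phi\le2\Lambda\nu$. By shift invariance of $\mathcal T$, always $\phi\le\bar\phi$.

Fix $s$. It is claimed that there is an index $k\le m+1$ such that
\begin{equation}\label{eq:good}
q_k\ge\mu\nu,\qquad\pi_k\ge(1-4\eta)^d\bar\phi^d.
\end{equation}
If $q_m<\mu\nu$, then $\|s\|^2\le4\mu$ by \eqref{eq:ladder}. Hence $h\le\eta$, and \eqref{eq:good} holds with $k=m+1$.

Otherwise, let $k\le m$ be the first index with $q_k\ge\mu\nu$. By \eqref{eq:ladder}, $q_k\le3\mu\nu$. Some trajectory in $\mathcal T_0$ satisfies $s^\top x(0)-c(0)\ge h-\eta\sqrt\nu$. Apply Lemma \ref{lem:scales}(ii) to this trajectory, and use $c(t)\le c(0)$ and $8n\sqrt{3\mu}\le\eta$. With $\E_k$-probability at least $(\eta/(33n))^{2n+5}$,
\[
\phi\ge\bar\phi-3\eta\sqrt\nu\ge(1-3\eta)\bar\phi.
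\]
By \eqref{eq:const}, this probability is at least $(1-\eta)^d$, which proves \eqref{eq:good}.

Since $(1-\eta)^d\le\frac12$ and $1-5\eta\le(1-\eta)(1-4\eta)$, the faster scales satisfy
\[
\sum_{j<k}w_j\pi_j\le2(1-5\eta)^dw_k\bar\phi^d\le w_k\pi_k.
\]
Also, $q_j\ge\mu\nu$ for $j=k$ and for $k\le j\le m$. Consequently,
\begin{equation}\label{eq:dom}
\sum_{j=1}^mw_j\pi_j\le\frac{2p}{\mu\nu}.
\end{equation}
Keeping only the $k$th term of $p$ and using $\mu\ge(1-\eta)^d$ gives
\begin{equation}\label{eq:lower}
\Psi\ge(1-5\eta)^{m+1}\bar\phi\ge(1-\beta)\bar\phi.
\end{equation}

\emph{Step 3: Regularity.}
For fixed $s$, define a positive measure $\mathfrak m$ on pairs $(x,u)$ by
\[
\int f\,d\mathfrak m\coloneqq\frac\Psi p\sum_{j=1}^{m+1}w_jq_j\E_j\big[\phi^{d-1}f(x(t),u(t))\big],
\]
and let $\omega$ be its total mass. Let $\gamma_j\coloneqq2\Psi w_j\pi_j/(dp)$ for $j\le m$, and $\gamma\coloneqq\sum_{j\le m}\gamma_j$. Differentiation gives
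\begin{equation}\label{eq:grad}
\nabla\Psi(s)=\int x\,d\mathfrak m+\zeta,\qquad\zeta\coloneqq2\alpha\omega s+\sum_{j=1}^m\gamma_j\Pi_{T_j}s.
\end{equation}
Since $\phi\le\bar\phi$, \eqref{eq:lower} gives $\omega\ge\Psi/\bar\phi\ge\frac12$. H\"older's inequality and $\sum_{j\le m}w_j\le1$ give $\omega\le(\sum_jw_jq_j)^{1/d}\le\nu^{1/d}$. Combining these bounds with \eqref{eq:const} and \eqref{eq:dom},
\begin{equation}\label{eq:mass}
\frac12\le\omega\le\nu^{1/d},\qquad\gamma\le\frac{4\Psi}{d\mu\nu}\le\frac{8\Lambda\omega}{d\mu}\le\frac{\alpha\omega}{10n}.
\end{equation}

Let $s\ne0$, let primes denote derivatives along a unit vector, and let $f_j\coloneqq q_j\phi^d$. By the Cauchy--Schwarz inequality, $p'^2/p\le\sum_jw_j\E_j[f_j'^2/f_j]$. Hence
\[
\Psi''=\frac\Psi{dp}\Big(p''-\frac{d-1}d\frac{p'^2}p\Big)\ge\frac\Psi{dp}\sum_{j=1}^{m+1}w_j\E_j\Big[f_j''-\frac{d-1}d\frac{f_j'^2}{f_j}\Big].
\]
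The expression in square brackets equals
\[
\phi^d\Big(q_j''-\frac{d-1}d\frac{q_j'^2}{q_j}+\frac{2d\alpha q_j}\phi+\frac{2q_j'\phi'}\phi\Big).
\]
For $j=m+1$, this is $2d\alpha\phi^{d-1}$. For $j\le m$, one has $q_j''\ge0$ and $q_j'^2\le4q_j$, and \eqref{eq:phi} gives
\[
|2q_j'\phi'/\phi|\le8\sqrt{\alpha q_j/\phi}\le2+8\alpha q_j/\phi.
\]
Since $d\ge8$, the expression is then at least $d\alpha q_j\phi^{d-1}-6\phi^d$. Therefore,
\begin{equation}\label{eq:strong}
\Psi''\ge\alpha\omega-3\gamma\ge\alpha/3.
\end{equation}
By continuity, \eqref{eq:strong} also holds at $s=0$. Thus $W$ is regular.

\emph{Step 4: Admissibility.}
By \eqref{eq:strong}, the left-hand side of \eqref{eq:C2} is at least $\lambda\alpha\|s\|^2/6$. On $\partial\mathcal E$, this is at least $4/3$, which proves \eqref{eq:C2}.

Let $s\in\mathcal E$. By \eqref{eq:const} and \eqref{eq:mass}, $\omega\le1+\varepsilon_1$ and $2\alpha\omega+\gamma\le3\alpha$. Hence, by \eqref{eq:normal} and Lemma \ref{lem:scales}(i),
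\begin{equation}\label{eq:zeta}
\|\zeta\|\le12\sqrt\alpha\le\frac{\varepsilon_1}{4n\varrho},\qquad\|\Gamma\zeta\|^2\le18n\alpha^2\|s\|_\Delta^2,\qquad s^\top A_c\zeta\le(4n\gamma-\alpha\omega)\|s\|_\Delta^2.
\end{equation}
With $K\coloneqq-R^{-1}B^\top$, define
\[
(\bar x,\bar u)\coloneqq\lambda\int(x,u)\,d\mathfrak m+\varepsilon_1\Big(\frac{\lambda\zeta}{\varepsilon_1},K\frac{\lambda\zeta}{\varepsilon_1}\Big).
\]
By \eqref{eq:grad}, $\bar x=\nabla\Psi_W(s)$. The total weight in this expression is $\lambda\omega+\varepsilon_1\le1$, and the remaining weight can be placed at the origin. By \eqref{eq:round} and \eqref{eq:zeta}, $\lambda\zeta/\varepsilon_1\in\frac12\X$. Thus $\bar x$ is an average of points of the convex set $\X$, and so $\bar x\in\X$.

Assumption \ref{as:cost} gives $r(y,Ky)\le\kappa\|\Gamma y\|^2$ for $y\in\frac12\X$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
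r(\bar x,\bar u)\le\lambda\int r\,d\mathfrak m+\frac{\lambda\kappa}{\varepsilon_1}\|\Gamma\zeta\|^2.
\end{equation}
Along each trajectory, $\phi$ is bounded and $\dot\phi=s^\top(Ax+Bu)+r(x,u)$. For $j\le m$, integration by parts against the exponential density gives $\E_j[\phi^{d-1}\dot\phi]\le\pi_j/(dT_j)$, because the boundary term at $t=0$ is negative. The zero trajectory contributes nothing. Using $q_j\le T_j\|s\|_\Delta^2$,
\begin{equation}\label{eq:defect}
\int\big(s^\top(Ax+Bu)+r(x,u)\big)d\mathfrak m\le\sum_{j=1}^m\frac{\gamma_jq_j}{2T_j}\le\frac\gamma2\|s\|_\Delta^2.
\end{equation}
Substituting $u=\bar u$ in \eqref{eq:BE} and combining \eqref{eq:zeta}--\eqref{eq:defect},
\[
\frac{\delta(s,W)}\lambda\le\Big(\frac\gamma2+4n\gamma-\alpha\omega+\frac{18n\kappa\alpha^2}{\varepsilon_1}\Big)\|s\|_\Delta^2.
\]
By \eqref{eq:mass}, the first three terms sum to at most $-\alpha\omega/2\le-\alpha/4$. By the choice of $\alpha$, the last term is at most $\alpha/4$. This proves \eqref{eq:C1}.

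\emph{Step 5: Accuracy.}
Let $U(y)\coloneqq\max_s(s^\top y-\Psi(s))+\Lambda\ge0$, so that $\hat V(x,W)=\lambda U(x/\lambda)$. For $y\in\K$, one has $h(s)\ge s^\top y-V^*(y)$ and $\|y\|\le4n$. By \eqref{eq:beta} and \eqref{eq:lower},
\[
s^\top y-\Psi(s)+\Lambda\le V^*(y)+\beta\big(\Lambda+s^\top y-\alpha\|s\|^2\big)\le V^*(y)+2\beta\Lambda.
\]
Hence $U\le V^*+\varepsilon/2$ on $\K$.

Let $x=(1-\varepsilon)x'$ with $x'\in\K$. Then $x/\lambda=(1-t)x+tx'\in\K$, where
\[
t=\frac{(1-\varepsilon)(1-\lambda)}{\lambda\varepsilon}\le\frac\varepsilon2.
\]
By convexity, $V^*(x/\lambda)\le V^*(x)+\varepsilon/2$. Therefore $\hat V(x,W)\le U(x/\lambda)\le V^*(x)+\varepsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:convex}}]
Let $W=t_1W_1+t_2W_2$, where $W_i\in\mathcal W$, $t_i>0$, and $t_1+t_2=1$. Write $\Psi_i\coloneqq\Psi_{W_i}$. Then $\Psi_W=(t_1\Psi_1^d+t_2\Psi_2^d)^{1/d}$ and $\Psi_W(0)=\psi_0$. Let $\omega_i\coloneqq t_i(\Psi_i/\Psi_W)^{d-1}$. By Jensen's inequality, $\omega_1+\omega_2\le1$. The chain rule and convexity of the weighted $d$-norm give
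\[
\Psi_W=\sum_i\omega_i\Psi_i,\qquad\nabla\Psi_W=\sum_i\omega_i\nabla\Psi_i,\qquad\nabla^2\Psi_W\succeq\sum_i\omega_i\nabla^2\Psi_i.
\]
At each $s$, the index with the larger $\Psi_i$ has $\omega_i\ge t_i$. Hence $W$ is regular.

Condition \eqref{eq:C1} states that $\nabla\Psi_W(s)$ belongs to
\[
\big\{x\in\X\mid s^\top Ax+P(x)\le\tfrac14s^\top BR^{-1}B^\top s\big\}.
\]
This set is convex and contains $0$, $\nabla\Psi_1(s)$, and $\nabla\Psi_2(s)$, so \eqref{eq:C1} holds. On $\partial\mathcal E$,
\[
\Psi_W-s^\top\nabla\Psi_W=\sum_i\omega_i(\Psi_i-s^\top\nabla\Psi_i)<(\omega_1+\omega_2)(\psi_0-\bar J)\le\psi_0-\bar J,
\]
which is \eqref{eq:C2}. Finally, $\Psi_W(s)$ is concave in $W$, so on $\mathcal W$ the critic in \eqref{eq:critic} is a maximum of convex functions of $W$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:neg}}]
Suppose that such sets exist for a sequence $\theta_k\to0$. Let $\mathcal O_k$ be their projections on the $(x_1,x_2)$-plane. Each $\mathcal O_k$ is open, lies in $(-1,1)^2$, contains the disc of radius $r_0$, and is forward invariant for the planar subsystem.

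Let $y_k$ minimize $H$ outside $\mathcal O_k$. A minimizer exists because $H$ has compact sublevel sets. The values $H(y_k)$ are at most $H(1,0)$ and are bounded away from zero. Along a subsequence, $y_k\to y$ with $c\coloneqq H(y)>0$. The curve $\{H=c\}$ is a periodic orbit for $\theta=0$.

The backward orbit of $y_k$ avoids $\mathcal O_k$. By continuous dependence, every point of the curve is a limit of points outside $\mathcal O_k$. It is also a limit of points of $\{H<H(y_k)\}\subseteq\mathcal O_k$. Hence every point of the curve is a limit of boundary points of $\mathcal O_k$.

The sets under consideration are semialgebraic, in the coordinates $\ell(x_i)$ for (i) and $x_i$ for (ii). By cylindrical decomposition \cite{BPR}, connected components and projections of a semialgebraic set can be described by polynomials whose number and degrees are bounded in terms of those describing the set. In the respective coordinates, the boundary of $\mathcal O_k$ thus lies in the zero set of a nonzero polynomial whose degree is bounded in terms of $D$. Normalizing the coefficients and passing to a subsequence yields a nonzero polynomial $\chi_0$ in two variables. In case (ii), $\chi_0(x_1,x_2)$ vanishes on $\{H=c\}$. In case (i), $\chi_0(\ell(x_1),\ell(x_2))$ vanishes on the part of $\{H=c\}$ inside the open square.

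In case (i), this means that for some $\rho\in(0,1]$,
\[
\chi_0\big(\ell(\rho\cos t),\ell(\rho\sin t)\big)=0,\qquad t\in(0,\pi/2).
\]
Continue this identity analytically to a punctured neighborhood of a complex $t^*$ with $\rho\cos t^*=1$. Since $(\rho\sin t^*)^2=\rho^2-1\ne1$, the second argument is holomorphic at $t^*$. Each loop around $t^*$ adds the same nonzero multiple of $2\pi i$ to the first argument. Thus $\chi_0(\cdot,w)$ has infinitely many roots for infinitely many $w$, and $\chi_0=0$, a contradiction.

In case (ii), take an arc of $\{H=c\}$ parameterized by $w=x_1+x_2$. Since $\chi_0$ vanishes on the arc, $x_1$ and $x_2$ are algebraic functions of $w$. Then $e^{w-c}=(1+x_1)(1+x_2)$ is an algebraic function of $w$, a contradiction.
\end{proof}

\end{document}
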